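\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\half}{\tfrac12}
\newcommand{\PO}{P_\Omega}
\newcommand{\PP}{P_\Omega^\perp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\mini}{minimize}

\title{Concave regularization of incomplete matrices\\ without spurious solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when matrix completion with a non-convex spectral penalty has no spurious stationary points, whatever the data. The missing entries must follow a monotone (drop-out) pattern, and the penalty must satisfy an explicit one-dimensional condition. Together these are also sufficient. On monotone patterns the log-det heuristic therefore has exactly one stationary point, and we show that it has minimum rank when the smoothing parameter is small. The soft threshold in Soft-Impute can be relaxed as far as the non-negative garrote, and no further, without losing global convergence. Soft-Impute itself contracts at a dimension-free geometric rate. No incoherence, randomness or low-rank model is assumed.
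\end{abstract}

\section{Introduction}
Missing entries often form a staircase. Patients leave a trial and do not return, or regions adopt a policy at different dates, after which their untreated outcomes are no longer seen \cite{athey}. Let $\Omega$ index the observed entries of a real matrix $X_{m\times n}$, and let $\Omega_i$ be the set of columns observed in row $i$. The pattern is \emph{monotone} if the sets $\Omega_i$ are totally ordered by inclusion. A single missing block is the simplest case.

Mazumder, Hastie and Tibshirani \cite{mht} complete $X$ through the criterion
\begin{equation}\label{crit:pen}
\mini_Z\quad f(Z)=\half\|\PO(Z)-\PO(X)\|_F^2+\sum_i p(\sigma_i(Z)),
\end{equation}
where $\PO$ sets the unobserved entries to zero and the $\sigma_i$ are singular values. For $p(\sigma)=\lambda\sigma$ their algorithm \textbf{Soft-Impute} finds a global minimizer, but it shrinks every retained singular value by $\lambda$. They go on to propose concave penalties, which shrink less at the price of convexity. We ask how much is lost with convexity. \emph{For which patterns and which penalties is every fixed point of the imputation algorithm a global minimizer, for every $X$?}

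Put $h(s)=\min_{\sigma\ge0}\{\half(s-\sigma)^2+p(\sigma)\}$. As we recall in Section~\ref{sec:algo}, criterion (\ref{crit:pen}) is equivalent to
\begin{equation}\label{crit:fill}
\mini_W\quad H(W)=\sum_i h(\sigma_i(W))\qquad\text{subject to}\quad\PO(W)=\PO(X).
\end{equation}
Other choices of $h$ give the methods that fit the data exactly, such as the log-det heuristic $h(s)=\log(1+s/\gamma)$ of \cite{fhb}. Call $h$ \emph{admissible} if $h'>0$ on $(0,\infty)$ and, for some $\mu\ge0$,
\begin{equation}\label{adm}
\frac1{h'(s)}-\mu s\quad\text{is non-negative and non-increasing on }(0,\infty).
\end{equation}
Call it \emph{strictly admissible} if this function is also positive. The case $\mu=0$ is ordinary convexity.

We prove that a non-convex criterion (\ref{crit:fill}) is free of spurious stationary points for all data if and only if $\Omega$ is monotone and $h$ is admissible (Theorem~\ref{thm:class}; we set aside fully observed matrices and empty rows or columns). The log-det heuristic is strictly admissible for every $\gamma>0$, and for small $\gamma$ it solves rank minimization exactly (Theorem~\ref{thm:rank}). The smoothed Schatten-$q$ penalties with $0<q<1$ are not admissible, although they lie between the logarithm and the nuclear norm. Among rules with threshold $\lambda$, the admissible rule that shrinks least is the garrote $s\mapsto(s-\lambda^2/s)_+$. Theorems~\ref{thm:rate} and~\ref{thm:soft} give rates of convergence.

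For general data, algorithms with concave spectral penalties are known to reach stationary points \cite{mf,msw}. The global guarantees that we know of for non-convex low-rank criteria use a fully observed matrix \cite{ps}, a restricted isometry \cite{ocal}, or random sampling of an incoherent matrix \cite{glm}. For \textbf{Soft-Impute} the general rate is $O(1/k)$ \cite{mht10}. Geometric rates are known locally under strict complementarity \cite{zs}, and for related gradient methods up to statistical error under random sampling \cite{anw}. Our results need none of these assumptions, and allow any proportion of missing entries.

Monotone patterns have long been recognized as special. The Gaussian likelihood factors over them \cite{anderson}, and their minimum rank can be found by linear algebra \cite{woer}. Uniqueness of the minimum nuclear norm completion of a triangular array is a case of the non-commutative Gleason--Whitney theorem \cite{bl}. The penalty $\log(1+s^2/\gamma^2)$ is a close relative of the Gaussian likelihood and of maximum-entropy completion \cite{dg}. We claim no novelty for these cases.

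The proof rests on one feature of the staircase. If $Y$ vanishes on the missing entries and $\Delta$ on the observed ones, then
\begin{equation}\label{key}
\det(I+\mu Y\Delta')=1\qquad\text{for every }\mu.
\end{equation}
Convex duality uses only the first-order term of this identity, $\tr(Y\Delta')=0$, which holds for any pattern. The full identity lets us support $h$ by logarithms in place of tangent lines.

\section{Algorithm and Global optimality}
\subsection{Notation}
We write $\PP(Z)=Z-\PO(Z)$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A prime on a matrix denotes its transpose. A \emph{completion} is a matrix feasible for (\ref{crit:fill}). Throughout, $h(0)=0<h(s)$ for $s>0$, and $h'$ exists and is non-negative and locally Lipschitz on $[0,\infty)$.

The function $H$ is $h'(0)\|\cdot\|_*$ plus a $C^1$ function. Its subgradients at $W$ are the matrices $Y$ that have a joint SVD with $W$ of the form
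\begin{equation}\label{subgrad}
W=U\diag(s)V',\quad Y=U\diag(y)V',\qquad
\begin{cases}y_i=h'(s_i)&\text{if }s_i>0,\\ 0\le y_i\le h'(0)&\text{if }s_i=0;\end{cases}
\end{equation}
see \cite{ls}. A completion is \emph{stationary} if it has a subgradient with $\PP(Y)=0$. Every local minimizer is stationary. A stationary point is \emph{spurious} if it is not a global minimizer.

\subsection{Monotone patterns and determinants}
\begin{lem}\label{lem:nil}
Let $\Omega$ be monotone, $\PP(Y)=0$ and $\PO(\Delta)=0$. If the rows are ordered so that $\Omega_1\subset\dots\subset\Omega_m$, then $Y\Delta'$ is strictly lower triangular. In particular it is nilpotent, and (\ref{key}) holds.
\end{lem}
\begin{proof}
A non-zero term of $(Y\Delta')_{ik}=\sum_jY_{ij}\Delta_{kj}$ needs $j\in\Omega_i\setminus\Omega_k$, and hence $i>k$.
\end{proof}

We use Fiedler's inequality \cite{fiedler}: if $B_1,B_2$ are positive semi-definite with eigenvalues $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$, then $\det(B_1+B_2)\le\prod_i(\alpha_i+\beta_i)$. The next bound is a rescaled form of its extension to singular values \cite{lm}. We include a proof because we need the case of equality.

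\begin{lem}\label{lem:det}
Let $D=\diag(d)$ and $A=\diag(a)$ be $n\times n$, where $d_i,a_i\ge0$ are not both zero and $d_i/a_i\in[0,\infty]$ is non-decreasing in $i$. If $M_{n\times n}$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, then
\[
|\det(D+A^{1/2}MA^{1/2})|\le\prod_i(d_i+a_i\sigma_i).
\]
If all $d_i>0$ and equality holds, then $A^{1/2}MA^{1/2}$ is symmetric.
\end{lem}
\begin{proof}
Let $M=P\Sigma Q'$ be an SVD, and form the $n\times2n$ matrices
\[
E=[D^{1/2},\;A^{1/2}P\Sigma^{1/2}],\qquad F=[D^{1/2},\;A^{1/2}Q\Sigma^{1/2}].
\]
Then $EF'=D+A^{1/2}MA^{1/2}$. By Cauchy--Binet and Cauchy--Schwarz, $\det(EF')^2\le\det(EE')\det(FF')$. If all $a_i>0$, Fiedler's inequality gives
\[
\det(EE')=\det(A)\det(A^{-1}D+P\Sigma P')\le\prod_i(d_i+a_i\sigma_i).
\]
In general, replace each zero $a_i$ by $\epsilon d_i$ and let $\epsilon\to0$. The same bound holds for $\det(FF')$, which proves the inequality.

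If all $d_i>0$ and equality holds, the vectors of maximal minors of $E$ and $F$ are non-zero and proportional. So $E$ and $F$ have the same row space. They share the invertible first block, so $E=F$ and $EF'$ is symmetric.
\end{proof}

\subsection{Algorithm}\label{sec:algo}
Let $p$ be non-decreasing, with $p(0)=0<p(\sigma)$ for $\sigma>0$. Suppose the minimum that defines $h(s)$ is attained at a unique point $t(s)$, and that this \emph{thresholding rule} is locally Lipschitz. Then $h'(s)=s-t(s)$, and $h$ meets our standing assumptions. Let $\mathbf T(W)$ be the result of applying $t$ to the singular values of $W$, so that $\nabla H(W)=W-\mathbf T(W)$. By von Neumann's trace inequality,
\begin{equation}\label{env}
H(W)=\min_Z\Big\{\half\|W-Z\|_F^2+\sum_ip(\sigma_i(Z))\Big\}.
\end{equation}
Since $H$ is differentiable, $\mathbf T(W)$ is the only minimizer in (\ref{env}). Minimizing the braces over completions $W$ instead gives $f(Z)$. Hence (\ref{crit:pen}) and (\ref{crit:fill}) have the same value, and the minimizers of the first are the images under $\mathbf T$ of those of the second.

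Algorithm~\ref{algo} is the iteration of \cite{mht,msw}, written for a general rule. \textbf{Soft-Impute} is the case $t(s)=(s-\lambda)_+$.

\begin{algorithm}[ht]
\caption{Imputation with the rule $t$}\label{algo}
\begin{enumerate}
\item Start from any matrix $Z^0$.
\item For $k=0,1,\dots$:
\begin{enumerate}
\item Fill in: $W^k\leftarrow\PO(X)+\PP(Z^k)$.
\item Threshold: $Z^{k+1}\leftarrow\mathbf T(W^k)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

With $G^k=\PP(\nabla H(W^k))$, the definitions and (\ref{env}) give
\begin{equation}\label{descent}
W^{k+1}=W^k-G^k,\qquad H(W^{k+1})\le f(Z^{k+1})=H(W^k)-\half\|G^k\|_F^2 .
\end{equation}
Thus fixed points of the algorithm correspond to stationary points of (\ref{crit:fill}).

\subsection{Optimality and Convergence}
\begin{thm}\label{thm:global}
Let $\Omega$ be monotone, and let $W$ be a stationary point with singular values $s_i$. Suppose that $h'>0$ on $(0,\infty)$ and that, for some $\mu\ge0$, the function $1/h'(s)-\mu s$ is non-increasing and
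\begin{equation}\label{cert}
\mu s_ih'(s_i)\le1\quad\text{for all }i.
\end{equation}
Then $W$ is a global minimizer of (\ref{crit:fill}). If all the inequalities (\ref{cert}) are strict, it is the only one.
\end{thm}
\begin{proof}
Appending fully observed zero rows or columns changes nothing, so let $m=n$. If (\ref{cert}) is strict, as it is when $\mu=0$, increase $\mu$ slightly so that it stays strict. Now $\mu>0$. The monotonicity assumption says that $h''+\mu(h')^2\ge0$ almost everywhere. So $e^{\mu h}$ is convex, and it is strictly convex if we have increased $\mu$.

Take $Y$ as in (\ref{subgrad}) with $\PP(Y)=0$. Order the $s_i$ decreasingly, and order the indices with $s_i=0$ by decreasing $y_i$. Put $a_i=\mu y_i$ and $d_i=1-\mu y_is_i\ge0$. Then
\[
d_i/a_i=1/(\mu y_i)-s_i
\]
is non-decreasing in $i$. The tangent inequality for $e^{\mu h}$, with $y_i\le h'(0)$ when $s_i=0$, gives
\begin{equation}\label{tangent}
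0\le d_i+a_i\sigma=1+\mu y_i(\sigma-s_i)\le e^{\mu(h(\sigma)-h(s_i))}\qquad(\sigma\ge0).
\end{equation}

Let $\tilde W$ be any completion, with singular values $\sigma_1\ge\dots\ge\sigma_n$. Put $M=U'\tilde WV$, $S=\diag(s)$ and $N=A^{1/2}(M-S)A^{1/2}$. The matrix $N$ has the same eigenvalues as $A(M-S)'=\mu U'Y(\tilde W-W)'U$. It is therefore nilpotent, by Lemma~\ref{lem:nil}. Lemma~\ref{lem:det} and (\ref{tangent}) now give
\begin{equation}\label{chain}
1=\det(I+N)=\det(D+A^{1/2}MA^{1/2})\le\prod_i(d_i+a_i\sigma_i)\le e^{\mu(H(\tilde W)-H(W))}.
\end{equation}
Hence $H(\tilde W)\ge H(W)$.

Suppose (\ref{cert}) is strict and $H(\tilde W)=H(W)$. Then equality holds throughout (\ref{chain}). Strict convexity in (\ref{tangent}) gives $\sigma_i=s_i$ for all $i$, so $\|M\|_F=\|S\|_F$. By Lemma~\ref{lem:det} the nilpotent matrix $N$ is symmetric, so $N=0$. Since $a_i>0$ whenever $s_i>0$, we get $M_{ii}=s_i$ for these $i$. Equality of the norms then forces $M=S$, that is, $\tilde W=W$.
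\end{proof}

\begin{thm}\label{thm:conv}
Let $\Omega$ be monotone and $h$ admissible. Then (\ref{crit:fill}) has a minimizer and no spurious stationary point. If $h$ is strictly admissible, it has exactly one stationary point $\hat W$. When $h$ comes from a thresholding rule, Algorithm~\ref{algo} satisfies $f(Z^k)\to\min f$ from every start, and in the strict case $Z^k$ converges to the unique minimizer $\mathbf T(\hat W)$ of (\ref{crit:pen}).
\end{thm}
\begin{proof}
By (\ref{adm}), $1/h'(s)=O(s)$ as $s\to\infty$. So $h$ is unbounded, $H$ has bounded level sets, and a minimizer exists. Condition (\ref{adm}) implies (\ref{cert}), strictly so in the strict case, and Theorem~\ref{thm:global} applies to every stationary point. By (\ref{descent}) the $W^k$ are bounded and $G^k\to0$. Every limit point is then stationary, and hence a global minimizer. The remaining claims follow from (\ref{descent}) and the continuity of $\mathbf T$.
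\end{proof}

\section{From soft-thresholding to the garrote}
We next show that neither hypothesis of Theorem~\ref{thm:conv} can be weakened. An inadmissible penalty already fails on the smallest staircase.

\begin{lem}\label{lem:two}
Suppose $h$ is not admissible. Then some $2\times2$ problem with only the $(2,2)$ entry missing has a spurious stationary point. If $h$ is unbounded and $h'>0$ on $(0,\infty)$, this point can be taken to be a local minimizer.
\end{lem}
\begin{proof}
If $h'(s)=0$ for some $s>0$, take $X=0$ and $W=\diag(0,s)$. Otherwise $w=1/h'$ is locally Lipschitz on $(0,\infty)$. We claim that there are points $s_1,s_2$ of differentiability of $w$ with
\begin{equation}\label{viol}
w'(s_1)+w'(s_2)>2\,\frac{w(s_1)+w(s_2)}{s_1+s_2}.
\end{equation}
Suppose not. Taking $s_1=s_2$ gives $w'(s)\le w(s)/s$ almost everywhere, so $w(s)/s$ decreases to a limit $\mu\ge0$. As $w$ is the integral of its derivative, $\limsup_{s\to\infty}w'(s)\ge\mu$. Letting $s_2\to\infty$ then gives $w'(s_1)\le\mu$. So (\ref{adm}) holds, a contradiction.

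Write $w_i=w(s_i)$, and consider the line
\[
W(\tau)=\begin{pmatrix}s_1&0\\0&s_2\end{pmatrix}
+\tau\begin{pmatrix}w_1&\sqrt{w_1w_2}\\-\sqrt{w_1w_2}&-w_2\end{pmatrix}.
\]
A matrix $\left(\begin{smallmatrix}a&b\\-b&d\end{smallmatrix}\right)$ with $a,d>0$ has singular values with sum $\sqrt{(a+d)^2+4b^2}$ and difference $|a-d|$. For small $\tau$ those of $W(\tau)$ are therefore $s_1+\tau w_1+\delta$ and $s_2-\tau w_2+\delta$, where $\delta=\tau^2w_1w_2/(s_1+s_2)+O(\tau^3)$. Using $h''=-w'/w^2$ we find
\[
H(W(\tau))-H(W(0))=\frac{\tau^2}2\Big\{2\,\frac{w_1+w_2}{s_1+s_2}-w'(s_1)-w'(s_2)\Big\}+o(\tau^2).
\]
By (\ref{viol}), $\tau=0$ is a strict local maximum. The direction of the line has rank one. After rotations on the left and right, which preserve $H$, the line is the set of completions of a matrix $X_0$ with only the $(2,2)$ entry missing. This proves the first claim.

Now let $h$ be unbounded, and let $z_0$ be the $(2,2)$ entry at the local maximum. For data $X$ near $X_0$, let $v_+(X)$ and $v_-(X)$ be the minima of $H$ over completions with $W_{22}\ge z_0$ and $W_{22}\le z_0$. These are Lipschitz in $X$. They are attained at matrices $W_\pm$ whose $(2,2)$ entries differ from $z_0$, so both $W_\pm$ are local minimizers. We are done unless $v_+=v_-$ near $X_0$.

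In that case choose $X$ at which the common function is differentiable. Let $Y$ be its gradient, extended by $Y_{22}=0$. Near $W_\pm$ we have $H(W)\ge v_\pm(\PO(W))$, with equality at $W_\pm$. So $Y$ is a subgradient of $H$ at both matrices. By (\ref{subgrad}), $Y(W_+-W_-)'$ and $Y'(W_+-W_-)$ are symmetric, which gives $Y_{12}=Y_{21}=0$. Since $h'>0$, the column spaces of $W_\pm$ lie in that of $Y$. Both matrices then have $(2,2)$ entry zero, although these entries lie on opposite sides of $z_0$. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:class}
Let $\Omega$ have at least one missing entry, and no empty row or column. Criterion (\ref{crit:fill}) is free of spurious stationary points for every $X$ if and only if
\begin{enumerate}
\item[(a)] $h$ is convex, or
\item[(b)] $\Omega$ is monotone and $h$ is admissible.
\end{enumerate}
If $\Omega$ is monotone and $h$ is inadmissible and unbounded, with $h'>0$ on $(0,\infty)$, then some $X$ has a spurious local minimizer.
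\end{thm}
\begin{proof}
In case (a) $H$ is convex, and case (b) is Theorem~\ref{thm:conv}. Suppose neither holds.

If $\Omega$ is not monotone, two of the sets $\Omega_i$ are incomparable. After relabeling, some $2\times2$ submatrix has exactly its diagonal observed. As $h$ is continuous and not convex, $h(s+\tau)+h(s-\tau)<2h(s)$ for some $0<\tau\le s$. Let $X$ equal $s$ on that diagonal and zero elsewhere. Then $W=\PO(X)$ is stationary, with $Y=h'(s)W/s$. Filling the two off-diagonal entries with $\tau$ gives singular values $s\pm\tau$, and lowers $H$.

If $\Omega$ is monotone, it has a full row and a full column. With any missing entry these determine a $2\times2$ submatrix in which just one entry is missing. Place the example of Lemma~\ref{lem:two} there, with zeros elsewhere. The padded point is stationary and spurious. Passing to a submatrix cannot increase singular values, so it cannot increase $H$. Hence a padded local minimizer remains a local minimizer.
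\end{proof}

Consider now a rule with threshold $\lambda>0$, meaning that $t(s)=0$ for $s\le\lambda$. Dividing (\ref{adm}) by $s$ shows that $sh'(s)$ is non-decreasing. It equals $\lambda^2$ at $s=\lambda$, so every admissible rule obeys
\[
t(s)\le s-\lambda^2/s\qquad(s\ge\lambda).
\]
The bound is attained. For $0\le\theta\le1$ define
\begin{equation}\label{family}
t_\theta(s)=0\quad(s\le\lambda),\qquad
t_\theta(s)=s-\frac{\lambda^2}{\theta\lambda+(1-\theta)s}\quad(s\ge\lambda).
\end{equation}
This is the rule of the concave penalty with $p'(\sigma)=t_\theta^{-1}(\sigma)-\sigma$, the inverse being taken on $[\lambda,\infty)$. With $\mu=(1-\theta)/\lambda^2$, the function in (\ref{adm}) decreases to $\theta/\lambda$ on $(0,\lambda]$ and is constant afterwards. So $t_\theta$ is admissible, strictly so if $\theta>0$.

The family runs from soft-thresholding at $\theta=1$ to the non-negative garrote \cite{breiman} at $\theta=0$. On singular values the garrote is the positive-part Efron--Morris shrinkage \cite{em}. Regularized iterative PCA \cite{jh} uses shrinkage of this form, though with a fixed rank and a re-estimated $\lambda$.

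\subsection{Log-det and Minimum rank}
When the data are fitted exactly, admissible penalties reach all the way to the rank.

\begin{thm}\label{thm:rank}
Let $\Omega$ be monotone and $h(s)=\log(1+s/\gamma)$. For every $X$ and every $\gamma>0$, criterion (\ref{crit:fill}) has exactly one stationary point. There is a $\gamma_0=\gamma_0(X,\Omega)>0$ such that for $\gamma<\gamma_0$ this point has the smallest rank of any completion.
\end{thm}
\begin{proof}
Since $1/h'(s)-s=\gamma$, the first claim follows from Theorem~\ref{thm:conv}. For the second it is enough to exhibit a local minimizer of minimum rank.

Order rows and columns so that $\Omega_i=\{1,\dots,n_i\}$ with $n_1\le\dots\le n_m$. The space $\mathcal M=\{\Delta:\PO(\Delta)=0\}$ is then stable under multiplication by upper triangular matrices on either side. Gaussian elimination (the Bruhat decomposition) gives $\PO(X)=B_1\Pi_0B_2$. Here $B_1,B_2$ are invertible and upper triangular, and $\Pi_0$ is a zero--one matrix with at most one non-zero entry in each row and column. With $\Pi=\PO(\Pi_0)$, the completions are exactly
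\[
W=B_1(\Pi+\Delta)B_2,\qquad\Delta\in\mathcal M.
\]
Let $\Pi$ have $r$ ones, lying in the rows $R$ and columns $C$. By Lemma~\ref{lem:nil}, $\Delta\Pi'$ is strictly upper triangular, so the block $(\Pi+\Delta)_{R,C}$ has determinant $\pm1$. Hence the minimum rank is $r$. The cases $r=0$ and $r=\min(m,n)$ are trivial, and we exclude them.

The Schur complement of this block is the $(R^c,C^c)$ block of $(I+\Delta\Pi')^{-1}\Delta$, as one sees by expanding both inverses in finite geometric series. Padded with zeros, it is therefore a matrix $S\in\mathcal M$. So $W^\flat=W-B_1SB_2$ is a completion of rank $r$. It depends continuously on $W$, and equals $W$ when $W$ has rank $r$. Let $e_k(W)$ be the $k$th elementary symmetric function of the singular values of $W$. The entries of the Schur complement are, up to sign, minors of $\Pi+\Delta$ of order $r+1$. Hence there is a $c>0$, depending only on $B_1,B_2$ and the dimensions, with
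\begin{equation}\label{sharp}
e_{r+1}(W)\ge\sigma_1(W)\cdots\sigma_{r+1}(W)\ge c\|W-W^\flat\|_*\quad\text{for all completions }W.
\end{equation}

Minimizing $H$ is the same as minimizing $F_\gamma=\gamma^re^{H}=\sum_k\gamma^{r-k}e_k$. Let $E_\gamma=\sum_{k\le r}\gamma^{r-k}e_k$, which agrees with $F_\gamma$ on the closed set $\mathcal R$ of completions of rank $r$. Let $W_\gamma$ minimize $F_\gamma$ over $\mathcal R$, and put $\eta_\gamma=\sum_{k<r}\gamma^{r-k}e_k(W_\gamma)>0$. For each fixed $W\in\mathcal R$,
\[
\inf_{\mathcal R}e_r+\eta_\gamma\le F_\gamma(W_\gamma)\le F_\gamma(W)\longrightarrow e_r(W)\qquad(\gamma\to0).
\]
Thus $\eta_\gamma\to0$.

At $W_\gamma$, the partial derivatives of $E_\gamma$ in the singular values lie between $0$ and $\sum_{k=1}^r\gamma^{r-k}e_{k-1}(W_\gamma)=\eta_\gamma/\gamma$. So near $W_\gamma$ the function $E_\gamma$ is $2\eta_\gamma/\gamma$-Lipschitz in the nuclear norm. For completions $W$ near $W_\gamma$, (\ref{sharp}) gives
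\[
F_\gamma(W)\ge E_\gamma(W)+\frac{e_{r+1}(W)}\gamma
\ge F_\gamma(W^\flat)+\frac{c-2\eta_\gamma}\gamma\|W-W^\flat\|_* .
\]
Once $2\eta_\gamma\le c$, the right side is at least $F_\gamma(W_\gamma)$. So $W_\gamma$ is a local minimizer.
\end{proof}

\subsection{Rates of convergence}
A step with the rule (\ref{family}) needs only the singular values of $W^k$ above $\lambda$, so the sparse plus low-rank computation of \cite{mht} applies unchanged. It remains to count the steps. For $K\ge1$ and $0<\theta\le1$ put
\[
\rho=\frac{\theta}{2K\{\theta+(1-\theta)K\}^2}.
\]
Call $W$ \emph{regular} if its singular values are distinct and differ from $0$ and $\lambda$. The other matrices lie in a proper algebraic subset, away from which $H$ is smooth.

\begin{lem}\label{lem:hess}
Take the rule $t_\theta$ with $\lambda=1$. At a regular $W$ the eigenvalues of $\nabla^2H$ lie in $[-1,1]$. If moreover $\Omega$ is monotone, $\|W\|_2\le K$, and $G=\PP(\nabla H(W))$ has $\|G\|_2\le1$, then
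\[
\nabla^2H(W)[\Delta,\Delta]\ge(\rho-3\|G\|_2)\|\Delta\|_F^2\qquad\text{whenever }\PO(\Delta)=0.
\]
\end{lem}
\begin{proof}
Transposition preserves monotonicity, so let $m\le n$. Use (\ref{subgrad}) with $Y=\nabla H(W)$ and square $U,V$. Let $B=U'\Delta V$, and let $B^+$ and $B^-$ be the symmetric and skew parts of its left $m\times m$ block. The standard formula for the derivative of a singular value map (see \cite{cst}) reads
\[
\nabla^2H[\Delta,\Delta]=\sum_{i,j\le m}\Big\{\frac{y_i-y_j}{s_i-s_j}(B^+_{ij})^2+\frac{y_i+y_j}{s_i+s_j}(B^-_{ij})^2\Big\}+\sum_{i\le m<j}\frac{y_i}{s_i}B_{ij}^2,
\]
where the first quotient is $h''(s_i)$ when $i=j$. All coefficients lie in $[-1,1]$, because $h'$ is 1-Lipschitz and $h'(0)=0$.

Put $\epsilon=\theta/(2K)$, $\mu=1-\theta+\epsilon\le1$ and $q=h'(K)$, so that $\rho=\epsilon q^2$. Add to the Hessian the form
\[
\mu\tr\{(Y\Delta')^2\}=\mu\sum_{i,j\le m}y_iy_j\{(B^+_{ij})^2-(B^-_{ij})^2\}.
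\]
We check that every coefficient of the sum is at least $\rho$. That of $(B^+_{ij})^2$ equals $\epsilon y_iy_j\ge\rho$ if $s_i,s_j>1$, and is at least $1$ if $s_i,s_j<1$. If $s_j<1<s_i$, it equals
\[
\frac{y_i\{1-s_j-(1-\theta)s_j(s_i-1)+\mu s_j(s_i-s_j)\}}{s_i-s_j}
\ge\frac{y_i\{1-s_j+\epsilon s_j(s_i-1)\}}{s_i-s_j}\ge\epsilon y_i\ge\rho,
\]
where we used $\epsilon s_i\le1$. Next, $h'(s)/s$ is non-increasing and $sh'(s)$ is non-decreasing. So $y_i/s_i\ge q/K\ge\rho$, and $1-\mu s_iy_i\ge1-\mu Kq=\theta q/2$. The coefficient of $(B^-_{ij})^2$ is therefore
\[
\frac{y_i(1-\mu s_jy_j)+y_j(1-\mu s_iy_i)}{s_i+s_j}\ge\frac qK\cdot\frac{\theta q}2=\rho.
\]
Finally, $(Y-G)\Delta'$ is nilpotent by Lemma~\ref{lem:nil}, and $\|Y\|_2\le1$. Hence
\[
|\tr\{(Y\Delta')^2\}|=|2\tr(Y\Delta'G\Delta')-\tr\{(G\Delta')^2\}|\le3\|G\|_2\|\Delta\|_F^2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:rate}
Let $\Omega$ be monotone, and run Algorithm~\ref{algo} with $t_\theta$, $0<\theta\le1$, from any start. Let $K\ge1$ bound the norms $\|W^k\|_2/\lambda$. Then for some $k_0\le288H(W^0)/(\lambda\rho)^2$,
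\[
\|W^k-\hat W\|_F\le\frac\lambda6\,(1-\rho/2)^{k-k_0}\qquad\text{for all }k\ge k_0.
\]
\end{thm}
\begin{proof}
Rescale so that $\lambda=1$. A finite $K$ exists because $W^k\to\hat W$, by Theorem~\ref{thm:conv}. Any segment has arbitrarily small translates that contain only finitely many non-regular matrices. Since $\nabla H$ is continuous, and $\rho$ is continuous in $K$, we may integrate the bounds of Lemma~\ref{lem:hess} along such translates and pass to the limit. In particular $\nabla H$ is 1-Lipschitz.

By (\ref{descent}), $\|G^{k_0}\|_F\le\rho/12$ for some $k_0\le288H(W^0)/\rho^2$. Suppose $\|G^k\|_F\le\rho/12$. Then $\|\PP(\nabla H)\|_F\le\rho/6$ on the segment from $W^k$ to $W^{k+1}$. Along it, the Hessian restricted to the missing entries has eigenvalues in $[\rho/2,1]$. Integrating gives $\|G^{k+1}\|_F\le(1-\rho/2)\|G^k\|_F$. Now sum the steps $G^k,G^{k+1},\dots$.
\end{proof}

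For soft-thresholding the contraction begins at the first step, and its factor can be read off the current iterate.

\begin{thm}\label{thm:soft}
Let $\Omega$ be monotone. For every $X$, every $\lambda>0$ and every start, \textbf{Soft-Impute} satisfies
\[
\|W^{k+1}-\hat W\|_F^2\le\Big(1-\frac{\lambda}{2(\lambda+\|Z^{k+1}\|_2)}\Big)\|W^k-\hat W\|_F^2\qquad(k\ge0),
\]
and $\|Z^{k+1}\|_2\le\|\hat W\|_2+\|W^0-\hat W\|_F$. If $\Omega$ is not monotone, some $X$ has more than one minimizer, and for some $X$ and some start the distance from $Z^k$ to its limit is of exact order $k^{-1/2}$.
\end{thm}
\begin{proof}
Let $\lambda=1$. Write $W^k=Z+Y$ and $\hat W=\hat Z+\hat Y$, with $Z=Z^{k+1}$ and $\hat Z=\mathbf T(\hat W)$. Put $\Delta=W^k-\hat W$ and $g=\|Z\|_*-\langle\hat Y,Z\rangle\ge0$. Since $\langle\hat Y,\Delta\rangle=0$ and $\langle\hat Y,\hat Z\rangle=\|\hat Z\|_*$, (\ref{env}) gives
\[
H(W^k)-H(\hat W)=g+\half\|Y-\hat Y\|_F^2 .
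\]
Because $\|\hat Y\|_2\le1$, the quadratic form $Q(B)=\|B\|_F^2-\tr\{(\hat YB')^2\}$ lies between $0$ and $2\|B\|_F^2$. By Lemma~\ref{lem:nil}, $Q(\Delta)=\|\Delta\|_F^2$. Let $Z=U\diag(\sigma)V'$ be a thin SVD and $C=U'\hat YV$. The rows of $C$ have length at most one, so
\begin{align*}
Q(Z)&=\sum_i\sigma_i^2(1-C_{ii}^2)-\sum_{i\ne j}\sigma_i\sigma_jC_{ij}C_{ji}
\le\sum_i\sigma_i^2\Big(1-C_{ii}^2+\sum_{j\ne i}C_{ij}^2\Big)\\
&\le2\sum_i\sigma_i^2(1-C_{ii}^2)\le4\|Z\|_2\sum_i\sigma_i(1-C_{ii})=4\|Z\|_2\,g.
\end{align*}
The same computation gives $Q(\hat Z)=0$. The triangle inequality for $\sqrt Q$, followed by Cauchy--Schwarz, yields
\begin{equation}\label{growth}
\|\Delta\|_F^2\le\big(2\sqrt{\|Z\|_2\,g}+\sqrt2\|Y-\hat Y\|_F\big)^2\le4(1+\|Z\|_2)\{H(W^k)-H(\hat W)\}.
\end{equation}
On the completions $H$ is convex with 1-Lipschitz gradient, so $H(W^k)-H(\hat W)\le\langle G^k,\Delta\rangle-\half\|G^k\|_F^2$. Therefore
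\[
\|\Delta-G^k\|_F^2\le\|\Delta\|_F^2-2\{H(W^k)-H(\hat W)\},
\]
and (\ref{growth}) gives the contraction. The bound on $\|Z^{k+1}\|_2\le\|W^k\|_2$ follows from it.

If $\Omega$ is not monotone, take a $2\times2$ submatrix with only its diagonal observed, and set all other data to zero. With diagonal $(2,2)$, any common value $\tau\in[-1,1]$ for the two off-diagonal entries gives a minimizer. With diagonal $(2,1)$, start with both equal to a small $\tau_0>0$ and all other missing entries zero. The iterates keep this form, with
\[
\tau_{k+1}=\tau_k\,\frac{1+\sqrt{1+4\tau_k^2}}{2\sqrt{1+4\tau_k^2}}=\tau_k-\tau_k^3+O(\tau_k^5).
\]
Hence $\tau_k\sim(2k)^{-1/2}$.
\end{proof}

\section{Examples}
Table~\ref{tab} applies condition (\ref{adm}) to some common choices.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Method & Check of (\ref{adm}) & On monotone patterns\\\hline
$h=s$ (nuclear norm) & $\mu=0$ & one stationary point\\
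$h=\log(1+s/\gamma)$ & $1/h'=s+\gamma$ & one stationary point\\
$h=\half\log(1+s^2/\gamma^2)$ & $1/h'=s+\gamma^2/s$ & one stationary point\\
$h=(s+\gamma)^q-\gamma^q$, $0<q<1$ & non-convex, $sh'\to\infty$ & spurious local minimizers\\\hline
rule $t_\theta$, $0<\theta\le1$ & $\mu=(1-\theta)/\lambda^2$ & one fixed point\\
garrote $t_0$ & $\mu=1/\lambda^2$ & all fixed points optimal\\
$p=\lambda\gamma\log(1+\sigma/\gamma)$, $\gamma>\lambda$ & see text & spurious local minimizers\\
MC+ and SCAD & $h'=0$ for large $s$ & spurious fixed points\\\hline
\end{tabular}
\caption{Exact-fit criteria (top) and thresholding rules (bottom). The positive statements hold for all data, and the negative ones for some data.}\label{tab}
\end{table}

The logarithmic penalty fails narrowly once it is combined with squared error. For $s>\lambda$ we have $(1/h')'=1/\{\lambda\gamma-(h')^2\}$, which exceeds the limit $1/(\lambda\gamma)$ of $1/(sh')$. Theorem~\ref{thm:global} still applies with $\mu=1/(\lambda\gamma-\lambda^2)$, and certifies any fixed point that satisfies (\ref{cert}).

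Two small matrices show where the results are tight. For $X=\left(\begin{smallmatrix}a&?\\0&a\end{smallmatrix}\right)$ with $a>\lambda$, \textbf{Soft-Impute} multiplies a small imputed value $\tau$ by $1-\lambda/\sqrt{4a^2+\tau^2}$. So the asymptotic number of steps implied by Theorem~\ref{thm:soft} is within a factor of two of the best possible. For the garrote, $H$ is constant near $\tau=0$ on the same data, so uniqueness can fail without strictness.

For $X=\left(\begin{smallmatrix}a&1\\1&?\end{smallmatrix}\right)$ with $0<a<1$, the nuclear norm imputes $a$, which gives rank two. The log-det heuristic minimizes $|\det W|+\gamma\|W\|_*$. For $\gamma\le a$ it imputes $1/a$, which gives rank one, as in Theorem~\ref{thm:rank}.

On a non-monotone pattern, the spurious point in Theorem~\ref{thm:class} is the one at which Algorithm~\ref{algo} stops when started from zero. It need not be a local minimizer. We leave open which non-monotone patterns are free of spurious local minimizers.

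\end{document}
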